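# Accelerated first order potential reduction

Claude

*Autonomous unpublished manuscript*

## 1 Problem and potential function

This note concerns the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\ge 0 \tag{1}$$

in the following setting.

**Assumptions I**

(A1) $f$ is convex and differentiable on $\mathbb R^n$.

(A2) $f\ge0$ on $\mathbb R^n$, and $X^*=\{x\ge0: f(x)=0\}$ is nonempty.

(A3) There is $\lambda>0$ such that $f(x+d)\le f(x)+\nabla f(x)^Td+\lambda\|d\|^2$ for all $x,d$.

The norm is Euclidean and $e=(1,\dots,1)$. We let $x^*$ be the point of $X^*$ nearest to $e$, and suppose $R=\|e-x^*\|>0$. For $\rho>n$ we use the potential function of Karmarkar type [8],

$$\phi=g+h,\qquad g(x)=\rho\log f(x),\qquad h(x)=-\sum_j\log x_j. \tag{2}$$

Skajaa [11] applied the proximal gradient (PG) algorithm to $\phi$. His main theorem gives $f(x)\le\epsilon$ in $\mathcal O(\lambda n^2M^2/\epsilon)$ iterations, up to a logarithmic factor. Here $M$ bounds $\|x\|_\infty$ and $\|\nabla f(x)\|_\infty$ on $\mathcal L_e=\{x>0:\phi(x)\le\phi(e)\}$, and (A3) is required only for $x\in\mathcal L_e$. (He writes $f>0$, but his analysis uses $f(x^*)=0$.) He observed $\mathcal O(1/\sqrt\epsilon)$ behaviour for the accelerated (APG) algorithm in experiments and left its proof open. Ye [13] analysed a related steepest descent method on the simplex, also without acceleration.

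We know of no earlier accelerated bound for a first order method applied to (2). The theory in [3, 5, 12] needs $g$ to be convex. The methods for quasar-convex functions in [6, 9] need a Lipschitz gradient. Barrier methods such as [4] set the barrier weight externally, whereas in (2) its effective value $f(x)/\rho$ moves with the iterate.

We prove four results, the first three under Assumptions I.

* **Theorem 1.** With explicit step lengths, the APG recursion of [11] reaches $f\le\epsilon$ within $N=\lceil33R\sqrt{\lambda/\epsilon}\rceil$ iterations, provided $\rho\ge6n\log(N+1)$. This order is optimal in high dimension. For any fixed $\rho\ge4n$, the best of $N$ iterates has $f=\mathcal O(\lambda R^2N^{-2+6n/\rho})$.
* **Theorem 2.** If $f$ also grows quadratically away from $X^*$, as it does for linear programs in least squares form, the same recursion needs $\mathcal O(1/\sqrt\epsilon)$ iterations for any fixed $\rho\ge32n$.
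* **Theorem 3.** An interior variant needs $\mathcal O\big(\frac{\rho}{\rho-n}R\sqrt{\lambda/\epsilon}\big)$ iterations for every $\rho>n$.
* **Theorem 4.** Under only the level set hypotheses of [11], and with $\rho\ge2n$, a two-phase form of that variant needs $\mathcal O\big(\lambda nM^2/f(e)+M\sqrt{n\lambda/\epsilon}\big)$ iterations.

One case is not settled: the exact order $1/\sqrt\epsilon$ for the unmodified recursion with general $f$ and $\rho=\mathcal O(n)$ independent of $\epsilon$.

## 2 Accelerated potential reduction algorithms

### 2.1 Description of algorithms

Throughout, we write

$$\sigma=\frac n\rho,\qquad\gamma=1-\sigma,\qquad\psi(x)=\Big(\prod_jx_j\Big)^{1/n},\qquad\ell_y(x)=f(y)+\nabla f(y)^T(x-y).$$

The map $\operatorname{prox}_{th}(p)=\operatorname{argmin}_u\{th(u)+\frac12\|u-p\|^2\}$ has components $\frac12\big(p_j+\sqrt{p_j^2+4t}\big)$.

**The APG-algorithm.** Starting from $x^{-1}=x^0=e$, the recursion of [11] is

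$$y^k=x^{k-1}+\frac{k-2}{k+1}(x^{k-1}-x^{k-2}),\qquad x^k=\operatorname{prox}_{t_kh}\big(y^k-t_k\nabla g(y^k)\big). \tag{3}$$

The points $y^k$ can leave the orthant, which is why (A3) is stated globally. Our only addition is a rule for $t_k$. Given a parameter $B\ge1$, let

$$t_k=\frac{\alpha_kf(y^k)}\rho,\qquad\alpha_1=\bar\alpha=\frac1{50\lambda B},\qquad\alpha_{k+1}=\min\{\bar\alpha,\ m_k\alpha_k\}, \tag{4}$$

where

$$m_k=1+16B(1-w_k)^2+\sigma(q_k-1)w_k^2,\qquad w_k=\sqrt{\frac{f(y^k)}{f(x^k)}},\qquad q_k=\frac{k-1}{k+1}\,\frac{\psi(x^{k-1})}{\psi(x^k)}. \tag{5}$$

Thus $t_k\nabla g(y^k)=\alpha_k\nabla f(y^k)$. An iteration costs one gradient, two function values and $\mathcal O(n)$ further operations.

We stop if $f(x^k)=0$. If $f(y^k)=0$, we read (3) as its limit $x^k=\max\{y^k,0\}$ and take the last term of $m_k$ to be zero.

**The interior APG-algorithm.** This is the scheme of Auslender and Teboulle [3] (see also [12]) applied to $\phi$. Given $v^0=x^0>0$ and numbers $\theta_k\ge1$, let $t_k=f(y^k)/(2\rho\lambda)$ and

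$$\begin{aligned}
y^k&=(1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}v^{k-1},\\
v^k&=\operatorname{prox}_{\theta_kt_kh}\big(v^{k-1}-\theta_kt_k\nabla g(y^k)\big),\\
x^k&=(1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}v^k.
\end{aligned} \tag{6}$$

All these points are positive, and we stop if $f$ vanishes at $y^k$ or $x^k$. With $\theta_k\equiv1$, this is the PG-algorithm.

Both analyses use two elementary lemmas.

**Lemma 1.** *If (A3) holds at $x$, then $\|\nabla f(x)\|^2\le4\lambda f(x)$ and $\sqrt{f(x+d)}\le\sqrt{f(x)}+\sqrt\lambda\|d\|$ for all $d$. If it holds at $x^*$, then $\ell_y(x^*)\le-\|\nabla f(y)\|^2/(4\lambda)$ for all $y$.*

*Proof.* For the first claim, take $d=-\nabla f(x)/(2\lambda)$ in (A3) and use $f\ge0$. Inserting this gradient bound into (A3) gives the second claim. In particular $\ell_y(x^*+d)\le f(x^*+d)\le\lambda\|d\|^2$, and $d=\nabla f(y)/(2\lambda)$ gives the third. □

**Lemma 2.** *If $t>0$ and $u=\operatorname{prox}_{th}(p)$, then for all $z\ge0$*

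$$(u-p)^T(z-u)\ge nt\Big(\frac{\psi(z)}{\psi(u)}-1\Big).$$

*Proof.* Since $u_j-p_j=t/u_j$, the left side is $t(\sum_jz_j/u_j-n)$. Apply the arithmetic-geometric mean inequality. □

### 2.2 Convergence and complexity of the APG-algorithm

In this subsection Assumptions I hold, $\sigma\le\frac14$, and the iterates come from (3)–(5). The rule (4) is designed so that the usual energy function of [5, 12] does not increase. The main task is to show that it keeps $\alpha_k$ large.

Call iteration $k$ *regular* if $w_k\ge\frac12$, and *irregular* otherwise.

**Lemma 3.** *Every iteration has $m_k\ge\frac23$. A regular iteration has $m_k\ge q_k^\sigma$, and an irregular one has $m_k\ge4B$.*

*Proof.* We drop the index. The first claim follows from $w^2\le\frac43+4(1-w)^2$ and $\sigma\le\frac14$. If $w<\frac12$, then $m\ge1+4B-\frac1{16}\ge4B$.

For the regular case, put $p=2\sigma/\gamma\le\frac23$ and $\chi(w)=\sigma w^2+\gamma w^{-p}$. Then $\chi(1)=1$, $\chi'(1)=0$, and

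$$\chi''(w)=2\sigma+2\sigma(p+1)w^{-p-2}\le8\qquad\text{for }w\ge\tfrac12.$$

Hence $\chi(w)\le1+4(1-w)^2$ on this range. The weighted arithmetic-geometric mean inequality now gives

$$m\ge\chi(w)+\sigma(q-1)w^2=\gamma w^{-p}+\sigma qw^2\ge q^\sigma w^{2\sigma-p\gamma}=q^\sigma.\qquad\square$$

**Lemma 4.** *Let $d^k=x^k-y^k$. For all $z\ge0$,*

$$\alpha_kf(x^k)\le\alpha_kf(z)+\alpha_k\lambda\|d^k\|^2+(d^k)^T(z-x^k)+\sigma\alpha_kf(y^k)\Big(1-\frac{\psi(z)}{\psi(x^k)}\Big), \tag{7}$$

*where the last term is zero if $f(y^k)=0$. If moreover $z\ge\frac{k-1}{k+1}x^{k-1}$, then*

$$\alpha_{k+1}f(x^k)+\tfrac18\|d^k\|^2+\tfrac12\|x^k-z\|^2\le\alpha_kf(z)+\tfrac12\|y^k-z\|^2. \tag{8}$$

*Proof.* By (A3) and convexity,

$$f(x^k)\le f(z)+\nabla f(y^k)^T(x^k-z)+\lambda\|d^k\|^2.$$

Lemma 2, with $u-p=d^k+\alpha_k\nabla f(y^k)$ and $nt_k=\sigma\alpha_kf(y^k)$, yields (7). If $f(y^k)=0$, then $\nabla f(y^k)=0$, and we use the projection inequality $(d^k)^T(z-x^k)\ge0$ instead.

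For (8), note that $\psi(z)/\psi(x^k)\ge q_k$ when $f(y^k)>0$, and that

$$2(d^k)^T(z-x^k)=\|y^k-z\|^2-\|x^k-z\|^2-\|d^k\|^2.$$

Since $17B\alpha_k\lambda\le\frac38$, Lemma 1 gives

$$(\tfrac12-\alpha_k\lambda)\|d^k\|^2\ge\tfrac18\|d^k\|^2+16B\alpha_k\lambda\|d^k\|^2\ge\tfrac18\|d^k\|^2+16B\alpha_k(1-w_k)^2f(x^k).$$

After substitution in (7), the coefficient of $f(x^k)$ on the left is $\alpha_km_k\ge\alpha_{k+1}$. □

**Lemma 5.** *Let $\theta_k=(k+1)/2$, $v^0=e$ and $v^k=x^{k-1}+\theta_k(x^k-x^{k-1})$. For $k\ge1$,*

$$\alpha_{k+1}\theta_k^2f(x^k)+\tfrac12\|v^k-x^*\|^2\le\tfrac12R^2. \tag{9}$$

*All of $v^k,x^k,y^k$ lie within distance $R$ of $x^*$.*

*Proof.* With these definitions, the first and third lines of (6) hold. Take $z=(1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}x^*$ in (8) and multiply by $\theta_k^2$. This gives

$$\alpha_{k+1}\theta_k^2f(x^k)+\tfrac12\|v^k-x^*\|^2\le\alpha_k\theta_k(\theta_k-1)f(x^{k-1})+\tfrac12\|v^{k-1}-x^*\|^2.$$

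As $\theta_1=1$ and $\theta_k(\theta_k-1)\le\theta_{k-1}^2$, induction proves (9). Finally, $x^k$ and $y^k$ are convex combinations of $v^0,\dots,v^k$. □

We can now bound the steps from below. Along consecutive regular iterations, the ratios $q_k$ telescope. An irregular iteration interrupts this, but its large factor $m_k$ pays for a whole block of regular ones.

**Proposition 1.** *Let $H\ge N+1$, $B=H^{2\sigma}$ and $a=1/(200\lambda B^3)$. If $f(x^k)>2R^2/(aH^2)$ for $1\le k\le N$, then $\alpha_k\ge a$ for $1\le k\le N+1$.*

*Proof.* We have $a=\bar\alpha/(4B^2)\le\alpha_1$. Suppose $\alpha_1,\dots,\alpha_k\ge a$ for some $k\le N$.

Consider consecutive regular iterations $i,\dots,l$ with $l\le k$. Then

$$nt_i=\sigma\alpha_if(y^i)\ge\frac{\sigma af(x^i)}4\ge\frac{\sigma R^2}{2H^2}.$$

By Lemmas 1 and 5, $f(y^i)\le\lambda R^2$ and $\|\nabla f(y^i)\|\le2\lambda R$. Hence $\|d^i+\alpha_i\nabla f(y^i)\|\le2.04R$. Also $\|x^l-x^i\|\le2R$, so Lemma 2 with $u=x^i$ and $z=x^l$ gives

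$$\frac{\psi(x^l)}{\psi(x^i)}\le1+\frac{4.08R^2}{nt_i}\le\frac{10H^2}\sigma.$$

For $\sigma\le\frac14$ we have $(10/\sigma)^\sigma\le40^{1/4}<\frac83$. Using $m_i\ge\frac23$, and $m_r\ge q_r^\sigma$ for $i<r\le l$, we obtain

$$\prod_{r=i}^lm_r\ge\frac23\Big(\frac{\psi(x^i)}{\psi(x^l)}\Big)^\sigma\prod_{r=i+1}^l\Big(\frac{r-1}{r+1}\Big)^\sigma\ge\frac1{4B}\prod_{r=i+1}^l\Big(\frac{r-1}{r+1}\Big)^\sigma. \tag{10}$$

Let $j\le k+1$ be the last index with $\alpha_j=\bar\alpha$, so that $\alpha_{k+1}=\bar\alpha\prod_{r=j}^km_r$. Split $j,\dots,k$ into irregular iterations and maximal blocks of regular ones. The number of blocks exceeds the number of irregular iterations by at most one, and each irregular iteration contributes a factor of at least $4B$. By (10),

$$\alpha_{k+1}\ge\frac{\bar\alpha}{4B}\prod_{r=2}^N\Big(\frac{r-1}{r+1}\Big)^\sigma=\frac{\bar\alpha}{4B}\Big(\frac2{N(N+1)}\Big)^\sigma\ge\frac{\bar\alpha}{4B^2}=a.\qquad\square$$

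**Theorem 1.** *Let Assumptions I hold, $\rho\ge4n$ and $N\ge1$. With $B=(N+1)^{2n/\rho}$, the APG-algorithm (3)–(5) satisfies*

$$\min_{1\le k\le N}f(x^k)\le\frac{400\,\lambda R^2}{(N+1)^{2-6n/\rho}}. \tag{11}$$

*In particular, if $N=\lceil33R\sqrt{\lambda/\epsilon}\rceil$ and $\rho\ge6n\log(N+1)$, it finds $x\ge0$ with $f(x)\le\epsilon$ within $N$ iterations.*

*Proof.* Take $H=N+1$. The right side of (11) equals $2R^2/(aH^2)$. If (11) failed, Proposition 1 would give $\alpha_{N+1}\ge a$. Then (9) would give $f(x^N)\le2R^2/(aH^2)$, a contradiction.

For the last claim, $\rho\ge6n\log2>4n$ and $400(N+1)^{6n/\rho}\le400\exp(1)<33^2$. □

The distance $R$ enters only through the choice of $N$, and any upper bound can replace it. By (11), for each $\delta\in(0,1)$ a fixed $\rho=\mathcal O(n/\delta)$ gives complexity $\mathcal O((\lambda R^2/\epsilon)^{1/2+\delta})$. The loss $\delta$ disappears under a growth condition.

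**Assumptions II**

(A4) There is $\mu\in(0,\lambda]$ such that $f(x)\ge\mu\operatorname{dist}(x,X^*)^2$ for all $x\ge0$.

The optimality conditions of a solvable linear program can be written as $Ax=b$, $x\ge0$. Hoffman's error bound [7] states that, for such a consistent system, $\operatorname{dist}(x,X^*)$ is at most a constant times $\|Ax-b\|$ on $x\ge0$. So $f(x)=\|Ax-b\|^2$ satisfies (A1)–(A4).

For convex composite objectives, APG under quadratic growth is studied in [2]. The next proof adapts the energy "objective plus squared velocity", used for example in [1].

**Theorem 2.** *Let (A1)–(A4) hold, $\rho\ge32n$ and $N\ge1$. With $B=(N+1)^{4n/\rho}$, the APG-algorithm (3)–(5) satisfies*

$$\min_{1\le k\le N}f(x^k)\le C\Big(\frac\lambda\mu\Big)^{32n/\rho}\frac{\lambda R^2}{N^2},$$

*where $C$ is an absolute constant.*

*Proof.* Take $H=(N+1)^2$ in Proposition 1. If its hypothesis fails, some iterate has $f(x^k)\le400\lambda R^2B^3/(N+1)^4\le400\lambda R^2/N^2$. We may therefore assume $\alpha_k\ge a$ for $k\le N+1$.

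In (7), let $z$ be the projection of $x^k$ onto $X^*$. By Lemma 1, $f(y^k)\le2f(x^k)+2\lambda\|d^k\|^2$. Together with (A4) and $\sigma\le\frac14$, this gives

$$\tfrac12\alpha_kf(x^k)\le\|d^k\|\sqrt{f(x^k)/\mu}+\tfrac32\alpha_k\lambda\|d^k\|^2.$$

Hence $\|d^k\|^2\ge\alpha_k^2\mu f(x^k)/16$. Otherwise, since $\alpha_k^2\lambda\mu\le1$, the right side would be at most $(\frac14+\frac3{32})\alpha_kf(x^k)$.

Define

$$P_k=\alpha_{k+1}f(x^k),\qquad V_k=\tfrac12\|x^k-x^{k-1}\|^2,\qquad\eta=\frac{a^2\mu}{128\bar\alpha}=\frac{\mu}{102400\,\lambda B^5},$$

and $W_k=(1+\eta)P_k+V_k$. We have just shown $\frac18\|d^k\|^2\ge\eta P_k$. With $\beta_k=\frac{k-2}{k+1}$, inequality (8) for $z=x^{k-1}$ therefore yields

$$W_k\le P_{k-1}+\beta_k^2V_{k-1}\le\max\Big\{\frac1{1+\eta},\beta_k\Big\}W_{k-1}\qquad(2\le k\le N).$$

For $k>k_0=\lceil6/\eta\rceil$, the maximum equals $\beta_k$. If $k_0\le N$, then

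$$\prod_{k=k_0+1}^N\beta_k=\frac{k_0(k_0^2-1)}{N(N^2-1)}\le\Big(\frac{k_0}N\Big)^3.$$

Lemma 5 gives $P_k\le R^2/(2\theta_k^2)$ and $V_k\le2R^2/\theta_k^2$, so $W_k\le12R^2/k^2$. Use this at $k=N$, and also at $k=k_0$ if $k_0\le N$. With $p=32\sigma\le1$, we get

$$af(x^N)\le W_N\le\frac{12R^2}{N^2}\min\Big\{1,\frac{k_0}N\Big\}\le\frac{12R^2}{N^2}\Big(\frac{k_0}N\Big)^p.$$

The claim follows because $1/a=200\lambda B^3$, $k_0=\mathcal O(\lambda B^5/\mu)$ and $B^{3+5p}\le B^8=(N+1)^p\le2N^p$. □

### 2.3 Convergence and complexity of the interior APG-algorithm

We now allow any $\rho>n$. The symbols $x^k,y^k,v^k,\theta_k$ refer to (6).

**Lemma 6.** *Assume (A1), (A2), and that (A3) holds at $y^k$ and $x^*$. Then*

$$\theta_k(\theta_k-\sigma)f(x^k)+\lambda\|v^k-x^*\|^2\le\theta_k(\theta_k-1)f(x^{k-1})+\lambda\|v^{k-1}-x^*\|^2. \tag{12}$$

*Proof.* Write $y=y^k$, $\theta=\theta_k$, and

$$d=x^k-y=\frac{v^k-v^{k-1}}\theta,\qquad s=d+\frac{\nabla f(y)}{2\lambda}.$$

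By (A3),

$$f(x^k)\le Q:=\ell_y(x^k)+\lambda\|d\|^2=f(y)+\lambda\|s\|^2-\frac{\|\nabla f(y)\|^2}{4\lambda}. \tag{13}$$

Lemma 2 states that for $z\ge0$,

$$2\lambda s^T(z-v^k)\ge\sigma f(y)\Big(\frac{\psi(z)}{\psi(v^k)}-1\Big). \tag{14}$$

Taking $z=x^*$ gives

$$\ell_y(v^k)\le\ell_y(x^*)+\sigma f(y)+2\lambda d^T(x^*-v^k).$$

By Lemma 1 and (13),

$$\ell_y(x^*)+\sigma f(y)\le\sigma\Big(f(y)-\frac{\|\nabla f(y)\|^2}{4\lambda}\Big)\le\sigma Q.$$

Also $2\theta d^T(x^*-v^k)=\|v^{k-1}-x^*\|^2-\|v^k-x^*\|^2-\theta^2\|d\|^2$. Consequently,

$$\begin{aligned}
\theta^2Q&=\theta(\theta-1)\ell_y(x^{k-1})+\theta\ell_y(v^k)+\lambda\theta^2\|d\|^2\\
&\le\theta(\theta-1)f(x^{k-1})+\theta\sigma Q+\lambda\|v^{k-1}-x^*\|^2-\lambda\|v^k-x^*\|^2.
\end{aligned}$$

Since $\theta>\sigma$ and $Q\ge f(x^k)$, this proves (12). □

To compensate for $\sigma$, we let $\theta_k$ grow more slowly than usual, as is done for quasar-convex functions [6, 9]:

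$$\theta_{k+1}=\theta_k+\gamma/2. \tag{15}$$

Then $\theta_{k+1}(\theta_{k+1}-1)=\theta_k(\theta_k-\sigma)-\frac\gamma2+\frac{\gamma^2}4\le\theta_k(\theta_k-\sigma)$. So (12) telescopes to

$$\theta_k(\theta_k-\sigma)f(x^k)+\lambda\|v^k-x^*\|^2\le\theta_1(\theta_1-1)f(x^0)+\lambda\|x^0-x^*\|^2. \tag{16}$$

**Theorem 3.** *Let Assumptions I hold and $\rho>n$. With $x^0=e$, $\theta_1=1$ and (15), the iterates of (6) satisfy, for every $k\ge1$,*

$$f(x^k)\le\Big(\frac\rho{\rho-n}\Big)^2\frac{4\lambda R^2}{(k+1)^2},\qquad\phi(x^k)\le\rho\log(36\lambda R^2)-2(\rho-n)\log\theta_k.$$

*Proof.* The first bound follows from (16), since $\theta_k\ge\theta_k-\sigma=\gamma(k+1)/2$.

By (16), all $v^k$, and hence all $x^k$, lie within distance $R$ of $x^*$. Thus $r=f(x^k)/(\lambda R^2)\le1$. Moreover $r\le4/\theta_k^2$. This is immediate for $\theta_k\le2$ and follows from (16) otherwise.

We use the notation of the previous proof. Inequality (14) with $z=v^{k-1}$ gives $2\lambda s^Td\le f(y)$. Since $2s^Td\ge\|s\|^2-\|s-d\|^2$, we obtain

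$$\lambda\|s\|^2-\frac{\|\nabla f(y)\|^2}{4\lambda}\le f(y).$$

So $f(x^k)\le2f(y)$ by (13), and $\lambda\|s\|^2\le2f(y)$ by Lemma 1. Now (14) with $z=e$ gives

$$\frac1{\psi(v^k)}\le1+\frac{4\lambda R\|s\|}{\sigma f(y)}\le1+\frac8{\sigma\sqrt r}\le\frac9{\sigma\sqrt r}.$$

Finally, $x^k\ge v^k/\theta$ and $(9/\sigma)^\sigma\le9$, so

$$\exp(\phi(x^k)/\rho)=\frac{f(x^k)}{\psi(x^k)^\sigma}\le9\lambda R^2\theta^\sigma r^{1-\sigma/2}\le36\lambda R^2\theta^{-2\gamma}.\qquad\square$$

Our last result shows that acceleration does not depend on having made (A3) global.

**Theorem 4.** *Assume (A1), (A2) and $\rho\ge2n$. Suppose that (A3) holds for $x\in\mathcal L_e$, and that $\|x\|_\infty\le M$ on $\mathcal L_e$. Put $\delta=240^{-2}$, $F=2\delta f(e)$ and $D=\sqrt nM$, and proceed as follows.*

1. *Run (6) from $e$ with $\theta_k\equiv1$ until an iterate $x'$ has $f(x')\le\delta f(e)$.*
2. *Run (6) from $x^0=(1-\delta)x'+\delta e$ with $\theta_1=3+D\sqrt{\lambda/F}$ and (15).*

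*Then every gradient is evaluated in $\mathcal L_e$, and a point with $f\le\epsilon$ is found within*

$$\mathcal O\Big(\frac{\lambda nM^2}{f(e)}+M\sqrt{\frac{n\lambda}\epsilon}\Big)$$

*iterations.*

*Proof.* A point $z>0$ lies in $\mathcal L_e$ exactly when $f(z)\le f(e)\psi(z)^\sigma$. This holds for $z=(1-\tau)x^*+\tau e$ with $0<\tau\le1$, because $f(z)\le\tau f(e)$ and $\psi(z)\ge\tau$. So $x^*$ is in the closure of $\mathcal L_e$. It follows that $R\le D$, that (A3) holds at $x^*$ by continuity of $\nabla f$, and that $f(e)\le\lambda D^2$.

*Phase 1.* For a step $d$ from $x\in\mathcal L_e$, (A3) and $\log(1+u)\le u$ give, as in [11],

$$\phi(x+d)-\phi(x)\le\nabla g(x)^Td+\frac{\|d\|^2}{2t}+h(x+d)-h(x)\le0.$$

The last inequality holds because the step minimizes the middle expression. So the iterates stay in $\mathcal L_e$. Summing (12) gives $\gamma\sum_kf(x^k)\le\lambda R^2$, where $\gamma\ge\frac12$. The phase therefore ends within $\lceil2\lambda D^2/(\delta f(e))\rceil$ steps, and $\|x'-x^*\|\le R$.

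*Phase 2.* We have $f(x^0)\le F$, $x^0\ge\delta e$ and $\|x^0-x^*\|\le D$. The right side of (16) is thus at most $E=2\theta_1^2F$.

Suppose $y^1,\dots,y^k\in\mathcal L_e$ for some $k\ge0$, and write $\theta=\theta_{k+1}\ge3$. By (16), or directly if $k=0$, we have $\theta(\theta-1)f(x^k)\le E$ and $\lambda\|v^i-x^*\|^2\le E$ for $i\le k$. Hence

$$f(x^k)\le\frac{2E}{\theta^2},\qquad\sqrt\lambda\,\|y^{k+1}-x^k\|=\frac{\sqrt\lambda\,\|v^k-x^k\|}\theta\le\frac{2\sqrt E}\theta. \tag{17}$$

Both $z=x^k$ and $z=y^{k+1}$ satisfy $z\ge\delta\prod_{i=1}^{k+1}(1-\theta_i^{-1})\,e$. Since $\sigma\le\gamma$,

$$-\sigma\log(1-\theta_i^{-1})\le\frac\sigma{\theta_i-1}\le\frac\gamma{\theta_{i+1}-3/2}\le2\log\frac{\theta_{i+1}-3/2}{\theta_i-3/2}.$$

Sum this over $i\le k$, and use $\theta_1-\frac32\ge\frac12\theta_1$, $(1-\theta^{-1})^\sigma\ge\frac45$ and $\delta^\sigma\ge\sqrt\delta$. For both points,

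$$f(e)\psi(z)^\sigma\ge\frac{\sqrt\delta}5\Big(\frac{\theta_1}\theta\Big)^2f(e)=\frac{12E}{\theta^2}.$$

By (17), $x^k\in\mathcal L_e$. We may then apply Lemma 1 at $x^k$, which gives

$$f(y^{k+1})\le(2+\sqrt2)^2E/\theta^2\le12E/\theta^2.$$

So $y^{k+1}\in\mathcal L_e$, and (17) holds for all $k$ by induction. As $E=\mathcal O(\lambda D^2)$ and $\theta_{k+1}\ge k/4$, we conclude that $f(x^k)=\mathcal O(\lambda D^2/k^2)$. □

## 3 Optimality and remaining questions

Nemirovsky [10] proved the following lower bound, with an absolute constant $c>0$. Let $n\ge N/c$, and take any deterministic method that uses $N$ multiplications by $A$ and $A^T$. Then there is a system $Ax=b$ with $\|A\|^2\le\lambda$, having a solution within distance $R$ of the starting point, on which the output satisfies $\|Ax-b\|^2\ge c\lambda R^2/N^2$.

If the starting point is $e$ and $R\le1$, that solution is nonnegative, so $f(x)=\|Ax-b\|^2$ satisfies Assumptions I. The iteration count in the second part of Theorem 1, and that of Theorem 3 for $\rho\ge2n$, are therefore optimal in high dimension up to a constant factor. Accelerated projection methods [5, 12], which do not use $\phi$, were known to attain this order. The new conclusion is that first order potential reduction attains it too.

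We do not know whether the factor $(N+1)^{6n/\rho}$ in (11) can be removed without (A4). We also do not know whether a constant $\alpha_k$ would suffice in (4). The constants have not been optimized, and we have not tested the step rule numerically.
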